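# Identifying Finite and Diffusive Causal Factors from Temporal Intervened Sequences without Invertible Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for temporal causal representation learning usually assume that a frame, or a window of frames, determines the latent state. We show that interventions with known targets can replace this assumption for two classes of dynamics. The first consists of finite dynamic Bayesian networks whose transition matrices stay nonsingular when any factors are clamped. The second consists of multidimensional diffusions with additive noise and bounded continuous drift, recorded with two incommensurable frame gaps or with one gap below a Nyquist limit. Under an explicit condition that we call readability, single-target interventions identify the factors, their mechanisms, the causal graph and the unknown observation channel. Uniqueness holds among all readable models of the class, up to a separate change of coordinates in each factor. Readable models may superpose their factors, occlude them, or never display some of them. If the observation and the mechanisms are additive with injective terms, or strictly monotone in scalar factors, identifiability holds exactly when every factor has a directed path to the observation. In the monotone case, one noisy bit per frame about a single factor can therefore identify a system of any size.

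## 1 Introduction

Causal representation learning asks when the causal variables behind a stream of observations are determined by the data. CITRIS (Lippe et al., 2022) studies this question for multidimensional factors, using sequences in which the targets of interventions are recorded. It assumes that every frame determines the latent state. The assumption also shapes its benchmarks: the velocity of the Pong ball is drawn into an extra image channel.

Ordinary sensors violate this assumption. Signals add up, objects hide each other, and a velocity or a locking mechanism appears only through its effect on something else. In these cases there is no encoder from frames to states. The usual proof technique, which composes one model's decoder with the inverse of another's, is unavailable. Moreover, partially observed systems can be unidentifiable even when the learner chooses the actions (Shaw et al., 2026).

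We show that interventions on individual factors overcome this obstruction for a broad class of systems. The proof has two parts. First, under our assumptions on the dynamics, the law of the recorded sequences determines the outcome of experiments in which time is *frozen*, although no such experiment is performed. Second, in frozen time one can redraw the factors one after another and infer the original state from the resulting distributions of frames. Factors that have been read in this way then act as sensors for their parents.

The paper makes three contributions.

- We prove that readable models are identifiable factor by factor through an unknown, non-injective channel (Theorem 3.4). This covers finite dynamics under a nonsingularity condition, and additive-noise diffusions with bounded continuous drift under a condition on the frame gaps.
- For these dynamics with injective, additive, monotone or occluding effects, we obtain an exact graphical criterion: every factor must have a directed path to the observation (Theorem 4.2).
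- We show that identifiability can fail without interventions, without readability, and for general continuous factors in discrete time (Proposition 3.2).

All results concern population distributions.

## 2 Preliminaries and Causal Assumptions

The state $C=(C_1,\dots,C_K)$ takes values in $\mathcal C=\prod_i\mathcal C_i$, and each factor has at least two values. We consider two classes of dynamics.

**Finite Models.** Each $\mathcal C_i$ is finite, and the transition matrix is $P(c,c')=\prod_i p_i(c_i'\mid c)$. We assume *persistence*: for every nonempty set $U$ of factors and every value $v$ of the other factors, the matrix
$$Q_v(u,u')=\prod_{i\in U}p_i(u_i'\mid v,u)$$
is nonsingular. These determinants are polynomials in the parameters, and they equal one when every factor keeps its value. Persistence therefore holds for almost all mechanisms on any graph containing all self-loops.

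**Diffusive Models.** Each $\mathcal C_i$ is a product of a Euclidean space and a flat torus, of unknown dimensions, and
$$dC_i=f_i(C)\,dt+dW_i .$$
The $W_i$ are independent standard Brownian motions, and the drift $f$ is any bounded continuous function. We write $P_t$ for the transition operator.

The *mechanism* $m_i(c)$ of factor $i$ is the vector $p_i(\cdot\mid c)$ or $f_i(c)$. The causal graph has an edge $j\to i$ when $m_i$ depends on $c_j$.

**Interventions.** An intervention on factor $i$ applies an unknown Markov kernel $N_i$ to $C_i$. We assume that $N_i$ has an invariant distribution $q_i$ with positive density, and that the only functions in $L^2(q_i)$ fixed by $N_i$ are constants. The main example is a perfect intervention, which redraws $C_i$ from $q_i$. Flipping a binary factor and adding Gaussian noise to an angle also qualify.

Write $q=\bigotimes_iq_i$. The initial law $\mu$ is any distribution with a density. Densities and null sets refer to counting or Lebesgue measure.

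## 3 Identifiability of Readable Causal Factors

We describe the data, give three ways in which identifiability can fail, define readability, and state the main theorem.

### 3.1 Partially Observed Intervened Sequences

**Observation Channel.** A frame is drawn as $X\sim h(\cdot\mid C)$, where $h$ is an unknown Markov kernel into a standard Borel space $\mathcal X$. Frames are independent given the states. Different states may have the same frame distribution. A factor is *rendered* if $h$ depends on it.

**Intervention Targets.** In each step the state evolves for a recorded gap, at most one factor is intervened on, and a frame is emitted. The target is recorded, but its new value is not.

**Frame Gaps.** A finite model makes one transition per step. For diffusive models we assume one of the following.

- **(T1)** Two gaps $\tau_1,\tau_2$ are used, and $\tau_1/\tau_2$ is irrational. Both may be arbitrarily long.
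- **(T2)** One gap $\tau$ is used, and every model under comparison has bandwidth $\omega<\pi/\tau$.

To define the bandwidth, we use that $P_t$ extends analytically to $\operatorname{Re}t>0$ as an operator on $L^\infty$ (Appendix A.1). We set
$$\omega=\inf_{x>0}\ \limsup_{|y|\to\infty}\ |y|^{-1}\log\|P_{x+\mathrm iy}\| .$$
Condition (T1) places no further restriction on the drift. The next proposition gives nonlinear examples for (T2).

**Proposition 3.1.** *A smooth gradient drift on a torus has $\omega\le0$. A smooth drift on $\mathbb R^d$ with all derivatives bounded and $|f(c)|=O(|c|^{-s})$ for some $s>1$ has $\omega<\infty$.*

Two models are *equivalent* if they give the same law of frames for every finite sequence of permitted gaps and targets. If gaps and targets are drawn with full support, independently of the state, this means that the recorded data have the same distribution.

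### 3.2 Obstacles to Identifiability

**Proposition 3.2.** *In each of the following settings, two models with different causal graphs can generate the same data.*

1. *Diffusive models with $X=C_1+C_2$, observed at arbitrary times without interventions.*
2. *Persistent finite models with two factors and perfect interventions, in which the frame and either factor determine the other factor.*
3. *Discrete-time models on tori with invertible linear dynamics, Gaussian noise and perfect interventions, in which distinct states have distinct frame distributions.*

The second example shows that it is not enough for every factor to affect the frame. The third shows that continuous factors require some restriction on the dynamics or the sampling. The proofs are in Appendix A.8.

### 3.3 Readable Models

Suppose that $X=C_1+C_2$ and that a third factor, never rendered, pushes $C_1$. Imagine that time could be stopped in the state $c$. One frame gives $c_1+c_2$. Redrawing $C_1$ many times gives a distribution of frames whose location reveals $c_2$, and hence the original $c_1$. We can now measure the first two factors. By selecting trials in which they equal $v$ and releasing time for an instant, we can measure the drift $f_1(v,c_3)$, which carries information about $c_3$.

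Readability says that this procedure determines the state. Fix an order of the factors and number them accordingly. Let $\Pi_i$ average a function over $c_i\sim q_i$, and put $R_k=\Pi_1\cdots\Pi_k$ and $R_0=\mathrm{Id}$. Define $\sigma$-algebras on $\mathcal C$, modulo null sets, as follows.

- **Look.** $\mathcal F_0$ is generated by the functions $h(S\mid\cdot)$, for measurable $S\subseteq\mathcal X$.
- **Redraw.** $\mathcal F_k^-$ is generated by $\mathcal F_{k-1}$ and the functions $R_kg$, for bounded $\mathcal F_{k-1}$-measurable $g$.
- **Probe.** If $c_{\le k}$ is $\mathcal F_k^-$-measurable, then $\mathcal F_k$ is generated by $\mathcal F_k^-$ and the functions $c\mapsto m_i(v,c_{>k})$, for $i\le k$ and $v\in\mathcal C_{\le k}$. Otherwise $\mathcal F_k=\mathcal F_k^-$.

**Definition 3.3.** A model is *readable* if, for some order of its factors, the whole state is $\mathcal F_K$-measurable.

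The learner need not know the order. A model in which each frame determines the state is readable, since $\mathcal F_0$ already suffices.

### 3.4 Identifying Readable Models

**Theorem 3.4.** *Let $\mathcal M$ and $\hat{\mathcal M}$ be equivalent models. Suppose that both are finite and persistent, or that both are diffusive and (T1) or (T2) holds. Let $\mathcal M$ be readable.*

1. *If $\hat{\mathcal M}$ is also readable, there are bijections $\phi_i:\hat{\mathcal C}_i\to\mathcal C_i$ whose product $\phi$ carries the dynamics, interventions, channel and initial law of $\hat{\mathcal M}$ to those of $\mathcal M$, up to null sets. The causal graphs coincide. In the diffusive case each $\phi_i$ is an isometry, so the dimensions coincide too.*
2. *In the diffusive case, even if $\hat{\mathcal M}$ is not readable, there are $1$-Lipschitz maps $\phi_i:\hat{\mathcal C}_i\to\mathcal C_i$ that carry $\hat q_i$ to $q_i$ and satisfy $\hat h(\cdot\mid\hat c)=h(\cdot\mid\phi(\hat c))$ almost everywhere. If the diffusions start from $\hat q$ and $q$, then $(\phi(\hat C(0)),\phi(\hat C(t)))$ has the law of $(C(0),C(t))$ for every $t>0$.*
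3. *In the finite case, even if $\hat{\mathcal M}$ is not readable, $|\hat{\mathcal C}_i|\ge|\mathcal C_i|$ for every $i$. If equality holds for all $i$, the conclusion of part 1 holds.*

The proof occupies Appendices A.1–A.5. The theorem identifies the generative model, and with it the posterior distribution of every factor given a recorded sequence. It does not say that this posterior is concentrated. Part 2 concerns models with too many latent dimensions: each true factor is still a function of the corresponding latent block alone.

## 4 Causal Identifiability from Directed Paths

We now turn readability into a condition on the graph.

**Definition 4.1.** A measurable function $G$ of a set $U$ of factors, with values in a standard Borel space, is *resolving* if it has one of the following forms.

- **Injective.** $G$ is injective.
- **Additive.** $G=\sum_{i\in U}g_i(c_i)$, where each $g_i:\mathcal C_i\to\mathbb R^m$ is injective.
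- **Monotone.** $G$ and the factors in $U$ are real-valued. In each factor, $G$ is either strictly increasing or strictly decreasing.
- **Occluding.** $G$ is an image of objects in a fixed depth order against a fixed background. An injective function of $c_i$ assigns to each of finitely many pixels either transparency or a colour. Each pixel shows the frontmost colour. The objects and the background use disjoint palettes, and each object is transparent at each pixel with positive $q_i$-probability.

**Theorem 4.2.** *Consider a persistent finite model, or a diffusive model under (T1) or (T2). Assume the following.*

- *Some resolving function of all rendered factors is determined by the frame distribution, that is, it is $\mathcal F_0$-measurable.*
- *For each factor $i$ and each nonempty set $U$ of its parents with $i\notin U$, some resolving function of $U$ is measurable with respect to the functions $c_U\mapsto m_i(w,c_U)$, where $w$ ranges over the values of the other factors.*

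*If every factor is rendered or has a directed path to a rendered factor, the model is readable, and hence identifiable in the sense of Theorem 3.4. Otherwise, the mechanisms of the factors without such a path can be changed arbitrarily without changing the data.*

For example, take real-valued factors with
$$f_i(c)=\tanh\Big(b_i+\sum_jw_{ij}c_j\Big),\qquad X\in\{0,1\},\qquad h(1\mid c)=\frac1{1+e^{-c_1}} .$$
Under (T1), this single bit identifies the entire network exactly when every factor has a path to $C_1$. The competing model is not assumed to have this parametric form. The same criterion holds for multidimensional factors observed through $X=\sum_{i\in V}g_i(C_i)+\text{independent noise}$, when the $g_i$ are injective and each off-diagonal weight matrix is zero or injective.

## 5 Related Work

CITRIS introduced the setting that we build on. Its successors allow instantaneous effects and unknown targets (Lippe et al., 2023a,b), and retain injective observations. Results on latent diffusions and interventional state-space models also use injective observation maps (Hasan et al., 2022; Wang et al., 2026; Tolle et al., 2026). Identification up to isometry appears in Hasan et al. (2022).

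Several works weaken injectivity. CaRiNG requires the state to be a function of a finite window of frames (Chen et al., 2024), in the spirit of delay embedding (Takens, 1981). Yao et al. (2024) use views that are invertible on subsets of the factors. Gao and Sick (2026) allow partial views with known visibility, together with an occasional full view. Operator methods assume injective conditional expectation operators and a measurement whose distribution distinguishes all latent values (Hu and Schennach, 2008; Zheng et al., 2025). Theorem 3.4 makes none of these assumptions. It does not subsume these results or that of CITRIS, since it restricts the dynamics and the interventions.

A second line of work concerns hidden Markov models. Their description by products of operators, and their ambiguity when states share a frame distribution, are classical (Blackwell and Koopmans, 1957; Carlyle and Paz, 1971; Ito et al., 1992). Alexandrovich et al. (2016) identify finite ergodic models with nonsingular transitions and distinct emissions. The closest result is that of Shaw et al. (2026). They cancel nonsingular transition matrices to recover a controlled finite model up to classes of states with equal emissions, and show that this is optimal in general. The finite case of our Step 1 is the same cancellation idea. Our Step 2 uses interventions on individual factors to resolve the states inside these classes, including classes that form continua.

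Finally, recovering continuous-time dynamics through reversibility, irregular sampling or a frequency bound is an established idea for observed states (Hansen and Scheinkman, 1995; Duffie and Glynn, 2004; Zeng et al., 2022). We use it to remove the time between frames of a hidden process. We recover distances with the short-time argument of Varadhan (1967).

## 6 Conclusion

For persistent finite dynamics and suitably sampled diffusions, known intervention targets identify readable causal models even when the frames do not determine the state. For resolving effects, a directed path from every factor to the observation is necessary and sufficient.

We do not claim that readability is necessary in general, and we give no sample complexity bound. The proof uses analytic continuation or matrix inversion, so estimation may be badly conditioned. Finding stable estimators and allowing state-dependent diffusion coefficients are natural next steps.

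## References

- Alexandrovich, G., Holzmann, H., Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
- Blackwell, D., Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* 28.
- Carlyle, J., Paz, A. (1971). Realizations by stochastic finite automata. *J. Comput. Syst. Sci.* 5.
- Chen, G., et al. (2024). CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.
- Duffie, D., Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72.
- Gao, S., Sick, B. (2026). Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.
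- Hansen, L. P., Scheinkman, J. (1995). Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica* 63.
- Hasan, A., Pereira, J., Farsiu, S., Tarokh, V. (2022). Identifying latent stochastic differential equations. *IEEE Trans. Signal Process.* 70.
- Hu, Y., Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
- Ito, H., Amari, S., Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inf. Theory* 38.
- Kenig, C., Ponce, G., Rolvung, C., Vega, L. (2005). Variable coefficient Schrödinger flows for ultrahyperbolic operators. *Adv. Math.* 196; arXiv:math/0503205.
- Lippe, P., et al. (2022). CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.
- Lippe, P., et al. (2023a). Causal representation learning for instantaneous and temporal effects in interactive systems. *ICLR*.
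- Lippe, P., et al. (2023b). BISCUIT: Causal representation learning from binary interactions. *UAI*.
- Shaw, S., Manderson, T., Kessens, C., Roy, N. (2026). Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.
- Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- Tolle, H., et al. (2026). Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Varadhan, S. R. S. (1967). On the behavior of the fundamental solution of the heat equation with variable coefficients. *Comm. Pure Appl. Math.* 20.
- Wang, Y., et al. (2026). Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
- Yao, D., et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
- Zeng, Z., et al. (2022). A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021.
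- Zheng, Y., et al. (2025). Nonparametric factor analysis and beyond. arXiv:2503.16865.

## Appendix A: Proofs

### A.1 Preliminaries

**Notation.** We treat both models at once on the disjoint union $\Omega=\mathcal C\sqcup\hat{\mathcal C}$, with measure $q+\hat q$. A function in $L^\infty(\Omega)$ has a *first half* on $\mathcal C$ and a *second half* on $\hat{\mathcal C}$. The operators $P_t,N_i,\Pi_i,R_k$ act on each half according to its own model. In the finite case $P_t=P^t$ for positive integers $t$.

Let $M_g$ denote multiplication by $g$, and put
$$M_S=M_{h(S\mid\cdot)},\qquad N_0=\mathrm{Id},\qquad \delta=q-\hat q,\qquad\delta_0=\mu-\hat\mu .$$
Thus $\delta(g)=0$ says that the two halves of $g$ have equal means. The letter $\Lambda$ denotes a positive constant that may change from line to line.

We write $g_n\to g$ if the sequence is uniformly bounded and converges in measure. We write $T_n\to T$ if $T_ng\to Tg$ for every $g$. A linear operator is *regular* if it is continuous for this convergence of functions. Multiplications are regular. So are the Markov operators above, since they send $q+\hat q$ to absolutely continuous measures.

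A *closed algebra* is an algebra of functions that contains $1$ and is closed under this convergence. By the functional monotone class theorem, it consists of all bounded functions measurable for some $\sigma$-algebra.

**Analyticity.** Let $H_z$ be the heat semigroup of $\frac12\Delta$. On a sector $|\arg z|\le\theta<\pi/2$, the Gaussian kernel gives $\|H_z\|\le\Lambda$ and $\|\nabla H_z\|\le\Lambda|z|^{-1/2}$, both on $L^\infty$ and on Lebesgue $L^2$. Iterating Duhamel's formula gives
$$P_z=\sum_{n\ge0}z^n\int_{s_0+\dots+s_n=1,\ s_j\ge0}H_{zs_0}(f\cdot\nabla)H_{zs_1}\cdots(f\cdot\nabla)H_{zs_n}\,ds_1\cdots ds_n .$$
The $n$-th term has norm at most $\Lambda^{n+1}|z|^{n/2}/\Gamma(n/2+1)$. Hence $P_z$ is analytic for $\operatorname{Re}z>0$, and
$$\|P_z\|\le\Lambda e^{\Lambda|z|}\ \text{ on each such sector},\qquad P_t\to\mathrm{Id}\ \text{ as }t\downarrow0. \tag{1}$$

**Change of Measure.** For a standard Brownian motion $B$, Girsanov's theorem gives
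$$P_tg(c)=\mathbb E[Z_t\,g(c+B_t)],\qquad Z_t=1+\int_0^tZ_s\,f(c+B_s)\cdot dB_s .$$
Each positive or negative moment of $Z_t$ is bounded uniformly in $c$ and $t\le1$. By Itô's isometry, $(Z_t-1)/\sqrt t$ is uniformly bounded in $L^2$. Continuity of $f$ also gives, for every $c$,
$$\big(Z_t-1-f(c)\cdot B_t\big)/\sqrt t\longrightarrow0\quad\text{in }L^2 . \tag{2}$$

### A.2 Proof Outline

1. Equivalent models also agree on experiments with frozen time (Appendix A.3).
2. These experiments match functions of the state in one model with functions of the state in the other. The matching extends through each redraw and probe (Appendix A.4).
3. For a readable model, the matching is induced by a factor-wise map between the state spaces (Appendix A.5).

### A.3 Step 1: Freezing Time

Let $\mathfrak S$ be the smallest set of regular operators that contains $\mathrm{Id}$ and all $P_t,N_i,M_S$, and is closed under linear combinations, products and regular limits.

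**Lemma A.1.** *Every $\Pi_i$ lies in $\mathfrak S$, and $\delta_0(T1)=\delta(T1)=0$ for all $T\in\mathfrak S$.*

*Proof.* Equivalence says that
$$\delta_0\big(P_{t_1}N_{i_1}M_{S_1}\cdots P_{t_n}N_{i_n}M_{S_n}1\big)=0 \tag{3}$$
whenever the $t_j$ are permitted gaps. Inserting steps with $i=0$ and $S=\mathcal X$ extends (3) to all nonempty sums of gaps. We show that each $P_{t_j}$ may be replaced by any $P_t$ or by $\mathrm{Id}$.

In the finite case $P$ is invertible on $\Omega$. By Cayley–Hamilton, $\mathrm{Id}$ is a linear combination of positive powers of $P$, which proves the claim.

In the diffusive case, fix all times but one. The left side of (3) is an analytic function $F(z)$ of the remaining time.

Under (T1), the bound (1) makes $e^{-\Lambda z}F(z)$ bounded on $|\arg z|<\pi/3$ for large $\Lambda$. The substitution $w=z^{3/2}$ turns it into a bounded analytic function on the right half-plane. This function vanishes at the distinct points $w=(m\tau_1+n\tau_2)^{3/2}$, $m,n\ge1$, and
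$$\sum_{m,n\ge1}(m\tau_1+n\tau_2)^{-3/2}=\infty .$$
The zeros violate the Blaschke condition $\sum\operatorname{Re}w/(1+|w|^2)<\infty$, so $F\equiv0$.

Under (T2), the operators $P_t$ with real $t$ are contractions, so a bound on one vertical line extends to the half-plane on its right. Thus $|F(z)|\le\Lambda e^{\omega'|\operatorname{Im}z|}$ for $\operatorname{Re}z\ge n_0\tau$, for some integer $n_0\geq 1$ and some $0\le\omega'<\pi/\tau$. Carlson's theorem says that an analytic function on the closed right half-plane, of exponential type less than $\pi$ and zero at the nonnegative integers, vanishes identically. Applying it to $F(\tau(n_0+z))$ gives $F\equiv0$.

Treating the times in turn proves (3) for all positive times. Letting any of them tend to zero completes the claim. Hence $\delta_0(T1)=0$ for every product $T$ of generators.

Call a set of regular operators *balanced* if $\delta_0(T_1\cdots T_n1)=0$ for every finite product of its members. By Zorn's lemma, the generators lie in a maximal balanced set. Adjoining a product or a linear combination of members keeps a set balanced. So does adjoining a regular limit $T$ of members $T_m$. To see this, induct on the number of occurrences of $T$ in a product, replace one occurrence by $T_m$, and pass to the limit using regularity. The maximal set therefore contains $\mathfrak S$.

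Finally, the mean ergodic theorem gives $n^{-1}\sum_{j=1}^nN_i^j\to\Pi_i$. Hence $\Pi_i\in\mathfrak S$, and $\delta(T1)=\delta_0(R_KT1)=0$. ∎

### A.4 Step 2: Reading the State in Both Models

Fix an order of the factors. Let $\mathcal A_k$ consist of the functions $a\in L^\infty(\Omega)$ that do not depend on the first $k$ factors and satisfy $M_aR_k\in\mathfrak S$. Such an $M_a$ commutes with $R_j$ for $j\le k$. In particular $M_{aa'}R_k=(M_aR_k)(M_{a'}R_k)$, so $\mathcal A_k$ is a closed algebra. Let $\mathcal B_k$ be the closed algebra generated by $\mathcal A_0,\dots,\mathcal A_k$.

**Lemma A.2.**

- (a) *If $g\in\mathcal B_k$, then $M_gR_k$ and $R_kM_g$ lie in $\mathfrak S$, and $R_jg\in\mathcal A_j$ for all $j\ge k$.*
- (b) *If $g,g'\in\mathcal B_K$ and $T\in\mathfrak S$, then $\delta(g\,Tg')=0$. This also holds if $g$ and $g'$ come from different orders.*
- (c) *The two halves of any $g\in\mathcal B_K$ have the same distribution, and either half determines the other. The first halves of members of $\mathcal B_k$ form a closed algebra on $\mathcal C$.*
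- (d) *If one half of $g\in\mathcal B_K$ does not depend on factor $i$, neither does the other.*

*Proof.* (a) For $a_j\in\mathcal A_j$, commutation gives
$$(M_{a_0}R_0)\cdots(M_{a_k}R_k)=M_{a_0\cdots a_k}R_k,\qquad (M_{a_k}R_k)\cdots(M_{a_0}R_0)=R_kM_{a_0\cdots a_k}.$$
The monotone class theorem extends membership in $\mathfrak S$ from these products to all $g\in\mathcal B_k$. For $j\ge k$ we then have $M_{R_jg}R_j=R_j(M_gR_k)R_j\in\mathfrak S$.

(b) Apply Lemma A.1 to $(R_KM_g)\,T\,(M_{g'}R_K)$. The operator $R_K$ does not depend on the order.

(c) By (b), $\delta(\psi(g))=0$ for every bounded Borel $\psi$, so the halves have the same distribution. Applied to differences, this shows that either half determines the other. It also shows that if the first halves of a sequence converge, then the second halves are uniformly bounded and Cauchy in measure.

(d) Since $\Pi_i$ is an orthogonal projection, (b) gives $\delta\big((g-\Pi_ig)^2\big)=\delta(g^2)-\delta(g\,\Pi_ig)=0$. ∎

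**Lemma A.3.** *In the diffusive case, if the first half of $g\in\mathcal B_K$ is $\ell$-Lipschitz with $\ell>0$, then the second half has an $\ell$-Lipschitz version.*

*Proof.* Fix rationals $\alpha<\beta$. Put $A=\{g\le\alpha\}$, $A'=\{g\ge\beta\}$ and $r=(\beta-\alpha)/\ell$. By Lemma A.2(b), the function $1_A\,P_t1_{A'}$ has the same integral $\epsilon(t)$ on both halves.

On $\mathcal C$, moving from $A$ to $A'$ requires a displacement of at least $r$. Thus $\epsilon(t)\le\mathbb P(|B_t|\ge r-t\|f\|_\infty)$, and
$$\limsup_{t\downarrow0}\,2t\log\epsilon(t)\le-r^2 .$$

Suppose that on $\hat{\mathcal C}$ a set of pairs in $A\times A'$ of positive measure has distance at most $r'<r$. For $t\le1$ and any $p>1$, the heat kernel formula and Hölder's inequality give
$$\Lambda^{-1}e^{-r'^2/(2t)}\le\int1_A\,H_t1_{A'}\,d\hat q\le\Lambda_p\,\epsilon(t)^{1/p}.$$
The second inequality uses the negative moments of $Z_t$. It follows that $r^2\le pr'^2$ for all $p>1$, a contradiction.

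Ranging over $\alpha$ and $\beta$, we obtain $|g(x)-g(y)|\le\ell\,d(x,y)$ for almost every pair in $\hat{\mathcal C}$. The mollifications of the second half are therefore $\ell$-Lipschitz, and their limit is the required version. ∎

**Lemma A.4.** *Suppose that every bounded function of $c_{\le k}$ is the first half of a member of $\mathcal B_k$. In the finite case, suppose also that $|\hat{\mathcal C}_i|=|\mathcal C_i|$ for all $i$. Then, for $i\le k$ and $v\in\mathcal C_{\le k}$, every coordinate of $c\mapsto m_i(v,c_{>k})$ is the first half of a member of $\mathcal B_k$.*

*Proof.* Write $R=R_k$.

*Finite case.* Fix $i\le k$. By Lemma A.2(c,d), the indicators $1\{c_i=x\}$ are matched with indicators of disjoint nonempty subsets of $\hat{\mathcal C}_i$. Since the cardinalities agree, these subsets are singletons. We can thus identify the first $k$ factors of the two models, together with their distributions $q_i$. The indicator $1_v$ of $\{c_{\le k}=v\}$ on $\Omega$ then lies in $\mathcal B_k$.

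Put $p_{v'}(u)=\prod_{i\le k}p_i(v_i'\mid v,u)$, where $u=c_{>k}$. The product form of $P$ gives
$$q_{\le k}(v)^{-1}(RM_{1_v})\,P\,(M_{1_{v'}}R)=M_{p_{v'}}Q_vR\ \in\mathfrak S .$$
Summing over $v'$ shows that $Q_vR\in\mathfrak S$. The matrix $Q_v$ acts only on $u$, so it commutes with $R$. By persistence and Cayley–Hamilton, $Q_v^{-1}R\in\mathfrak S$. Multiplying by this operator on the right gives $p_{v'}\in\mathcal A_k$. Marginalizing over $v'$ gives the individual mechanisms.

*Diffusive case.* Take $a,g\in\mathcal B_k$ whose first halves depend only on $c_{\le k}$, with that of $g$ smooth and compactly supported. By Lemmas A.2(d) and A.3, their second halves depend only on $\hat c_{\le k}$, and $g$ is Lipschitz on both halves. Define
$$T_t=t^{-1}\big[(RM_a)P_t(M_gR)-(RM_{ag})P_tR\big]\ \in\mathfrak S .$$
Since $T_t=T_tR$, it suffices to evaluate $T_t$ on bounded functions $\chi$ of $c_{>k}$. With $D_t=g(c+B_t)-g(c)$,
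$$T_t\chi=R\Big(a\,t^{-1}\,\mathbb E\big[Z_tD_t\,\chi(c+B_t)\big]\Big).$$

Split $Z_t=1+(Z_t-1)$. The variables $D_t$ and $\chi(c+B_t)$ involve disjoint coordinates of $B$, so they are independent. The first term therefore contributes $\kappa_tH_t\chi$, where
$$\kappa_t=t^{-1}R\big(a\,(H_tg-g)\big)$$
is constant on each half.

For the second term, almost every $c$ is both a point of differentiability of $g$ and a Lebesgue point of $\chi$. At such a point,
$$\big(D_t\,\chi(c+B_t)-\chi(c)\,\nabla g(c)\cdot B_t\big)/\sqrt t\longrightarrow0\quad\text{in }L^2 .$$
Together with (2), this gives
$$t^{-1}\,\mathbb E\big[(Z_t-1)D_t\,\chi(c+B_t)\big]\longrightarrow\chi(c)\,f(c)\cdot\nabla g(c).$$
The left side is uniformly bounded, by Cauchy–Schwarz and the Lipschitz bound on $g$.

On the first half, $\kappa_t$ converges because $g$ is smooth. Since $\delta(T_t1)=0$, it converges on the second half too. Call the limit $\kappa$. Then $T_t\to M_bR$ with
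$$b=\kappa+R(a\,f\cdot\nabla g),$$
so $b\in\mathcal A_k$. After subtracting a constant, we find that the function $R(a\,f\cdot\nabla g)$ on $\mathcal C$ is the first half of a member of $\mathcal B_k$.

Now choose $g$ on $\mathcal C$ to equal a coordinate of factor $i$ near $v$. Let $a$ be the indicator of a ball around $v$, divided by its $q_{\le k}$-measure. As the ball shrinks, $R(a\,f\cdot\nabla g)$ converges boundedly to the corresponding coordinate of $f_i(v,\cdot)$. Lemma A.2(c) finishes the proof. ∎

### A.5 Step 3: Deriving Theorem 3.4

Choose an order in which $\mathcal M$ is readable. In the finite case, assume for now that the cardinalities agree.

**The Map.** We claim that every bounded $\mathcal F_k$-measurable function is the first half of a member of $\mathcal B_k$. For $k=0$ this holds because $h(S\mid\cdot)\in\mathcal A_0$. Lemma A.2(a) handles each redraw, and Lemma A.4 handles each probe. In each case Lemma A.2(c) extends the claim from generators to the $\sigma$-algebra they generate. By readability, every bounded function on $\mathcal C$ is the first half of a unique member of $\mathcal B_K$.

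Take a Borel injection $\iota_i:\mathcal C_i\to[0,1]$. By Lemma A.2(c,d), its second half $\hat\iota_i$ depends only on $\hat c_i$ and has the same distribution. So $\phi_i=\iota_i^{-1}\circ\hat\iota_i$ is defined almost everywhere and carries $\hat q_i$ to $q_i$. Since $\mathcal B_K$ is closed under bounded Borel functions of finitely many members,
$$\mathcal B_K=\{(g,\,g\circ\phi):g\in L^\infty(q)\}.$$

In particular $\hat h(S\mid\cdot)=h(S\mid\cdot)\circ\phi$ for each $S$, and a countable generating algebra of sets $S$ identifies the channels. The identity $\delta_0(M_gR_K1)=0$ for $g\in\mathcal B_K$ identifies the initial laws. Lemma A.2(b) becomes
$$\int g\,Tg'\,dq=\int(g\circ\phi)\,\hat T(g'\circ\phi)\,d\hat q\qquad\text{for }T=P_t\text{ and }T=N_i . \tag{4}$$
If $\phi$ is invertible, (4) says that $\hat T(g'\circ\phi)=(Tg')\circ\phi$.

**Part 2.** Equation (4) gives the equality of two-time laws. Apply Lemma A.3 to the functions $\min\{d(c_i,y),n\}$, for $n\in\mathbb N$ and $y$ in a countable dense set. This shows that $\phi_i$ is $1$-Lipschitz on a set of full measure. It therefore extends to a $1$-Lipschitz map on $\hat{\mathcal C}_i$.

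**Part 1, Diffusive Case.** Exchanging the models gives $1$-Lipschitz maps $\psi_i:\mathcal C_i\to\hat{\mathcal C}_i$, possibly from another order. For a bounded function $g$ on $\hat{\mathcal C}$, consider
$$g_1=(g\circ\psi,\ g\circ\psi\circ\phi),\qquad g_2=(g\circ\psi,\ g).$$
These belong to the algebras $\mathcal B_K$ of the two orders. Lemma A.2(b) gives $\delta((g_1-g_2)^2)=0$, so $\psi\circ\phi$ is the identity almost everywhere. By symmetry, so is $\phi\circ\psi$. By continuity, both identities hold everywhere. Each $\phi_i$ is thus an isometry.

An isometry of these flat spaces lifts to a rigid motion, so it has a constant orthogonal derivative $O_i$ and preserves the Laplacian. Differentiating $\hat P_t(g\circ\phi)=(P_tg)\circ\phi$ at $t=0$, for smooth compactly supported $g$, gives $f_i\circ\phi=O_i\hat f_i$. The graphs therefore coincide.

**Part 3 and Part 1, Finite Case.** If the cardinalities agree, the surjections $\phi_i$ are bijections, and (4) identifies the models.

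For general cardinalities, first apply the construction to the pair $(\mathcal M,\mathcal M)$. In finite dimension, $\mathfrak S$ consists of polynomials in its generators. Hence there are polynomials $T_x,T'_y$ in $P$, the $N_j$ and the $M_S$ which, in $\mathcal M$, equal $R_KM_{1\{c_i=x\}}$ and $M_{1\{c_i=y\}}R_K$. With $\Pi=\prod_{j\ne i}\Pi_j$,
$$\int T_x\,\Pi\,T'_y1\,dq=q_i(x)\,1\{x=y\}.$$
This matrix has rank $|\mathcal C_i|$. By Lemma A.1, evaluating the same expressions in $\hat{\mathcal M}$ gives the same matrix. There $\Pi$ has rank $|\hat{\mathcal C}_i|$, so $|\hat{\mathcal C}_i|\ge|\mathcal C_i|$. If both models are readable, symmetry gives equality. ∎

### A.6 The Path Criterion: Proof of Theorem 4.2

Suppose that the first $k$ factors of an order have been chosen, and that a resolving function $G$ of a set $U$ of other factors is $\mathcal F_k$-measurable. Place $U$ in positions $k+1,\dots,l$, from front to back in the occluding case. For bounded $\psi$ and $k\le j<l$, the function $R_j\psi(G)$ is $\mathcal F_j$-measurable. We claim that $c_U$ is $\mathcal F_{l-1}$-measurable.

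- *Injective.* The function $G$ itself determines $c_U$.
- *Additive.* Put $G_j=\sum_{j<i\le l}g_i(c_i)$. Then $R_je^{\mathrm i\xi\cdot G}=\gamma_j(\xi)e^{\mathrm i\xi\cdot G_j}$, where $\gamma_j$ is a characteristic function and so is nonzero near $0$. This determines $G_j$. The differences $G_j-G_{j+1}=g_{j+1}(c_{j+1})$, with $G_l=0$, determine the factors.
- *Monotone.* The function $R_j\arctan G$ depends only on $c_{j+1},\dots,c_l$ and is strictly monotone in $c_{j+1}$. These functions determine $c_l,c_{l-1},\dots,c_{k+1}$ in turn.
- *Occluding.* Let $G_j$ be the image with the objects up to position $j$ removed. For a pixel $p$ and a set $S$ of colours, $R_j1\{G(p)\in S\}=\alpha+\beta\,1\{G_j(p)\in S\}$. Here $\alpha$ is a constant, and $\beta>0$ is the probability that all removed objects are transparent at $p$. This determines $G_j$, in which object $j+1$ is fully visible and is recognized by its palette.

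This proves the claim. Apply it first with $k=0$ and $U$ the set of rendered factors. Then $c_{\le l}$ is $\mathcal F_l^-$-measurable, so the probe applies at stage $l$.

If factors remain and all have paths to rendered factors, some $i\le l$ has parents among them. Let $U$ be the set of all its remaining parents. The probe and the second assumption make a resolving function of $U$ measurable for $\mathcal F_l$, so the claim applies again. Repeating this exhausts the factors and proves readability.

Conversely, the rendered factors and their ancestors form a set closed under taking parents. This set evolves autonomously under every sequence of interventions and determines the law of the frames. The other mechanisms have no effect on the data. ∎

### A.7 Bandwidth: Proof of Proposition 3.1

For $f=\nabla V$ on a torus, $P_t$ is a self-adjoint contraction semigroup on $L^2(e^{2V}dc)$. So $P_z$ is a contraction there for $\operatorname{Re}z>0$. Since $L^\infty\subset L^2$ and $P_1$ maps $L^2$ boundedly to $L^\infty$, the $L^\infty$ norms of $P_{2+\mathrm iy}$ are bounded. Hence $\omega\le0$.

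For the second claim we use the following case of Kenig et al. (2005, Corollary 2.3.1(a)), which builds on work of Mizohata and Doi. Suppose that $b$ is smooth and bounded with all derivatives bounded, and that $|\operatorname{Im}b(c)|\le\Lambda(1+|c|)^{-s}$ with $s>1$. Then
$$\partial_yu=-\tfrac{\mathrm i}2\Delta u+b\cdot\nabla u,\qquad y\ge0,$$
has a unique $L^2$-continuous solution for each initial value in $L^2$, and $\|u(y)\|_2\le\Lambda e^{\omega_0y}\|u(0)\|_2$ for some $\omega_0$.

By analytic continuation of the backward equation, $u(y)=P_{x-\mathrm iy}g$ solves this equation with $b=-\mathrm if$. Using complex conjugation for the other sign, we get
$$\|P_{x+\mathrm iy}\|_{L^2\to L^2}\le\Lambda e^{\Lambda x+\omega_0|y|}.$$

It remains to pass to $L^\infty$. The transition density satisfies $p_t(c,c')\le\Lambda e^{-|c-c'|^2/\Lambda}$ for $t\in[1/4,2]$ (Aronson, 1968). For $\operatorname{Re}z\ge1$, the kernel of $P_z$ is the analytic function
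$$p_z(c,c')=\int p_{1/4}(c,u)\,\big(P_{z-1/2}\,p_{1/4}(\cdot,c')\big)(u)\,du .$$
By Cauchy–Schwarz, $p_z(c,c')e^{-\Lambda z+\mathrm i\omega_0z}$ is bounded on the quadrant $\operatorname{Re}z\ge1$, $\operatorname{Im}z\ge0$, uniformly in $c$ and $c'$. On the boundary segment $[1,2]$ it obeys the Gaussian bound.

Mapping the quadrant to a half-plane by $(z-1)^2$ shows that this segment has harmonic measure at least $\Lambda^{-1}(1+y)^{-3}$ at $z=3/2+\mathrm iy$. The two-constants theorem gives
$$|p_{3/2+\mathrm iy}(c,c')|\le\Lambda e^{\omega_0y}\exp\Big(-\frac{|c-c'|^2}{\Lambda(1+y)^3}\Big).$$
Integrating in $c'$ and conjugating for negative $y$ yields $\|P_{3/2+\mathrm iy}\|\le\Lambda e^{\omega_0|y|}(1+|y|)^{3d/2}$. Thus $\omega\le\omega_0$. ∎

### A.8 Non-Identifiability: Proof of Proposition 3.2

**Part 1.** Let $f_1=g(c_1-c_2)$ and $f_2=-f_1$, with a fixed initial law. Then $d(C_1+C_2)=dW_1+dW_2$ for every $g$. The choices $g=0$ and $g=\tanh$ give the same observations and different graphs. Both models are readable, so interventions under (T1) would distinguish them.

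**Part 2.** Take binary factors, uniform initial and intervention distributions, and $X=C_1\oplus C_2$. Given the state, let the factors flip independently with probabilities $\alpha_i(x)$, where $x=c_1\oplus c_2$ and
$$(1-2\alpha_1(x))(1-2\alpha_2(x))=\rho\qquad(x=0,1).$$
Without an intervention, $X$ flips with probability $(1-\rho)/2$ in every state. After an intervention, it is a fresh fair bit. The data therefore depend only on $\rho$.

Take $\rho<1$ close to one and all $\alpha_i(x)$ small. Every $Q_v$ is then close to the identity, so the model is persistent. Constant $\alpha_i$ give no edges between the factors. Nonconstant $\alpha_i$ give edges in both directions.

**Part 3.** Let both factors take values in $(\mathbb R/\mathbb Z)^2$, with uniform initial and intervention distributions. Let $C^{n+1}=AC^n+\epsilon^n$ modulo one, with standard Gaussian noise, where
$$A=\begin{pmatrix}D&0\\0&D\end{pmatrix}\quad\text{or}\quad A=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad D=\begin{pmatrix}5&3\\3&2\end{pmatrix}.$$
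Both maps are invertible, and their graphs differ. A frame is a pair $(J,\Theta)$. The index $J$ is uniform over the four scalar coordinates, and $\Theta$ has density $1+\cos2\pi(\theta-c^{(J)})$ on $\mathbb R/\mathbb Z$, where $c^{(J)}$ is the $J$-th coordinate. Distinct states have distinct frame distributions.

Expand the joint density of $n$ frames in characters $e^{2\pi\mathrm i\,k\cdot c}$. A transition sends the character with frequency $k$ to a multiple of the one with frequency $Ak$. An intervention preserves or annihilates each character. Apart from the constant $1$, every term is therefore a multiple of the integral of a character with frequency
$$k=\sum_{t=1}^nA^tk_t,\qquad k_t\in\{0,\pm e_1,\dots,\pm e_4\}\text{ not all zero}.$$

Let $\varphi$ be the golden ratio. Both matrices are symmetric and have the eigenvector $w=(\varphi,1,\varphi,1)$, with eigenvalue $\lambda=\varphi^4$. If $t$ is the last index with $k_t\ne0$, then
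$$|w\cdot k|\ge\lambda^t\Big(1-\frac{\varphi}{\lambda-1}\Big)>0 .$$
Hence $k\ne0$, and the term integrates to zero. In both models the frames are independent and uniform under every sequence of interventions. ∎
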